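\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Optimal Deterministic Worst-Case Rendezvous on the Line with Unknown Distance, Different Speeds and Markers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two players with maximal speeds $1$ and $v\in(0,1]$ start at the same time on the infinite line, at an unknown distance $D$ and without a common direction. They may drop markers at chosen times. We prove that the best worst-case Rendezvous time of deterministic strategies is asymptotically $9D/(1+v)$. Two blank reusable markers per player achieve this value, and an unlimited supply of markers carrying messages does not improve it. The value is strictly larger if either player, fast or slow, makes only finitely many drops. With equal speeds and no marker it is $31D/4$ instead of $9D/2$. Finally, any number of unit-speed players with two reusable markers each, who can coordinate once they meet, gather in time $9D/2+O(1)$, where $D$ is the distance between the extreme players. The constant $9/2$ is optimal for deterministic strategies when the number of players is unknown.
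\end{abstract}

\section{Introduction}
In the asymmetric Rendezvous problem of Alpern and Gal \cite{AG95}, two unit-speed players are placed on a line at a known distance $D$, facing random directions. The least expected meeting time is $13D/8$. Baston and Gal \cite{BG01} reduce it to $3D/2$ by letting the players mark their starting points, and Leone and Alpern \cite{LA18} obtain the same value with one marker dropped at a chosen time. Leone and Cohen \cite{LC21} combine one marker with different speeds. Their computations show that a sufficiently slow player without marker should begin by waiting, and that a marker in the hands of the fast player is then useless. These exact solutions use the knowledge of $D$, which leaves only four meetings to schedule.

When $D$ is unknown, a strategy is judged by the ratio of the Rendezvous time to $D$. If one player cannot move, this is the linear search problem. The best deterministic ratio is then $9$ and is obtained by doubling the amplitude at each turn \cite{BN70,BCR93}. For two moving players without marker, bounds on the expected time are given in \cite{BG98}. Alpern and Beck \cite{AB00} obtain about $5.514D$ with asymmetric pure strategies, and \cite{KSST22} obtains about $6.963D$ with symmetric randomized strategies. An unknown distance with marked starting points is considered in \cite{BG01}.

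Worst-case criteria appear in \cite{LimA96,Gal99} for known distances and are usual in distributed computing. The closest work there is by Feinerman, Korman, Kutten and Rodeh \cite{FKKR}. They consider identical agents with different speeds on a cycle of known length. When the ratio of the speeds is at most $2$, they show that one pebble per agent is as good as arbitrary written messages. Different speeds and clocks on the line are considered in \cite{CKK18}. Footprints and pebbles are used in \cite{GP25,Das26,DP26} to make Rendezvous of anonymous agents feasible on grids and other graphs. The order of magnitude of the time needed to gather teams on a line is found in \cite{GPteams}. The constant $9$ also appears in group search \cite{CGGM15}, where the players start together and look for a fixed target.

To our knowledge, the optimal ratio for Rendezvous on the line with markers was not known for any pair of positive speeds.

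\section{Our contributions}
We solve the problem with different speeds, markers dropped at chosen times and unknown distance, for deterministic strategies and the worst-case criterion. The main result, Theorem \ref{th:main}, is that the optimal asymptotic ratio is
\[
\frac{9}{1+v}\qquad\text{for every }0<v\le 1 .
\]
Fully informed players need time $D/(1+v)$, so ignorance costs exactly the factor $9$ at all speeds. Both players use the same rule, which requires two blank reusable markers and no knowledge of the speeds. The lower bound allows different rules, known speeds, and any number of markers with messages.

The strategy is assembled from known ideas: doubling \cite{BN70}, the folklore device of marking both ends of the explored interval, and going straight on after finding a marker \cite{BG01,LA18}. The difficulty is the lower bound. It does not follow from the classical bound applied to the relative position of the players, because markers give information before the meeting. For instance, let $v=1$ and suppose that the players had a common direction. Both could mark their starting points and walk in that direction at speed $1/2$. The rear player would find a marker at time $2D$, accelerate, and catch the other at time $4D<9D/2$. Our proof uses all four orientations and averages over all time scales with a potential function.

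Theorem \ref{th:finite} shows that the ratio $9/(1+v)$ cannot even be approached unless both players keep dropping markers. In contrast with the findings of \cite{LC21} for known distance and expected time, the markers of the fast player matter however small $v>0$ is. Theorem \ref{th:none} gives the ratio $31/4$ without marker at equal speeds, so markers save about $42\%$ of the time in that case. Theorem \ref{th:many} extends the ratio $9/2$ to the gathering of an unknown number of unit-speed players.

We do not determine the optimal ratios for expected time or for randomized strategies, nor whether one reusable marker per player is enough. No proof relies on a computer.

\section{Problem formulation}
Players I and II start at time $0$ with speeds bounded by $1$ and $v\in(0,1]$. Each knows the time and his own displacement, and perceives only what is at his own position. Markers may be dropped, picked up and, in the most general version, written on.

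Strategies are deterministic. Hence a player follows a fixed \emph{default} behaviour until he meets the other, finds a marker dropped by the other, or finds one of his own markers disturbed. Each of these events takes place at a point that the other player has visited. The default displacements in the players' Forward directions are $f(t)$ and $vg(t)$, with $f$ and $g$ in
\[
\mathcal F=\{h:[0,\infty)\to\mathbb R:\ h(0)=0,\ |h(t)-h(t')|\le|t-t'|\}.
\]
We place I at $0$ and II at $D>0$. Their default positions are $\sigma f(t)$ and $D-v\tau g(t)$, where the signs $\sigma,\tau=\pm1$ are unknown to them. Let $T(D)$ be the largest of the four Rendezvous times. The \emph{ratio} of a pair of strategies is
\[
\limsup_{D\to\infty}\ T(D)/D ,
\]
and the \emph{value} of the game is the infimum of the ratios.

For $h\in\mathcal F$ and $\sigma=\pm1$ we define the \emph{loss} and the \emph{extent} in direction $\sigma$ by
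\[
L_h^\sigma(t)=t-\sigma h(t),\qquad M_h^\sigma(t)=\max_{s\le t}\sigma h(s).
\]
The loss is nondecreasing with slope at most $2$. A triple $(\sigma,s,X)$ with $s\ge0$ is \emph{admissible for $h$ at time $t$} if
\begin{equation}\label{eq:adm}
X\ge M_h^\sigma(s)\qquad\text{and}\qquad X\ge\sigma h(s)+|t-s| .
\end{equation}
The next Proposition compares the losses of the players at two different times. It rests on the fact that the slow player cannot carry information at a speed greater than $1$.

\begin{proposition}\label{prop:couple}
Let $(\sigma,s,X)$ be admissible for $f$ at time $t$, let $Y=M_g^\tau(t)$, and let $D>X+vY$. Then the Rendezvous time $T$ for $(\sigma,\tau,D)$ satisfies $T\ge t$ and
\[
(1+v)T\ge D+L_f^\sigma(s)+vL_g^\tau(t).
\]
\end{proposition}
\begin{proof}
By (\ref{eq:adm}), up to time $t$ the default path of I stays in $(-\infty,X]$. That of II stays in $[D-vY,\infty)$. These sets are disjoint, so both players follow their default paths up to time $t$ and do not meet.

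Suppose that $s>t$ and let $t'\in[t,s]$. Whatever II does after time $t$, all the points he has visited by time $t'$ are strictly to the right of $X-(t'-t)$. On the other hand,
\[
\sigma f(t')\le\sigma f(s)+s-t'\le X-(t'-t).
\]
So I follows his default path up to time $s$ without meeting II.

In all cases $T\ge\max(s,t)$. At time $T$ the position of I is at most $T-L_f^\sigma(s)$ and that of II is at least $D-v(T-L_g^\tau(t))$. The two positions coincide, which gives the inequality.
\end{proof}

Choosing $D=X+vY+D_0$ gives the form that we use.

\begin{corollary}\label{cor:couple}
Suppose that $(1+v)T(D)\le\kappa D$ for all $D\ge D_0$, where $D_0>0$. For $(\sigma,s,X)$, $t$ and $Y$ as above, we have $X+vY+D_0\ge t/\kappa$ and
\[
\bigl(L_f^\sigma(s)-8X\bigr)+v\bigl(L_g^\tau(t)-8Y\bigr)\le(\kappa-9)(X+vY+D_0)+8D_0 .
\]
\end{corollary}

We give names to the largest values of the two brackets:
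\begin{align*}
\alpha_h(t)&=\sup\{L_h^\sigma(s)-8X:\ (\sigma,s,X)\text{ admissible for $h$ at time $t$}\},\\
\beta_h(t)&=\max_{\sigma=\pm1}\bigl(L_h^\sigma(t)-8M_h^\sigma(t)\bigr).
\end{align*}
Taking $s=t$ shows that $\alpha_h\ge\beta_h$. Finally, an \emph{excursion} of a path $h$ is a bounded connected component of $\{t:h(t)\ne0\}$, and its \emph{height} is the maximum of $|h|$ on it.

\section{Solution of the problem without marker at equal speeds}
This case serves as a point of comparison. Let $v=1$. Following Alpern and Beck \cite{AB99}, set $h_1=f+g$ and $h_2=f-g$. The speed constraints are equivalent to $|h_1'|+|h_2'|\le2$, and $T(D)$ is the first time at which each of $h_1,h_2$ has visited both $D$ and $-D$. The computation is then that of the search on three rays \cite{BCR93}.

\begin{theorem}\label{th:none}
For $v=1$ and without marker, the value is $31/4$.
\end{theorem}
\begin{proof}
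Let $b=3/2$. Let $h_1$ and $h_2$ zigzag about $0$ with amplitudes $1,b^2,b^4,\dots$ and $b,b^3,b^5,\dots$. Let $W_i(D)$ be the length travelled by $h_i$ until it has visited $D$ and $-D$. For $b^n<D\le b^{n+1}$, $n\ge0$,
\[
W_1(D)+W_2(D)=2D+2\sum_{j=0}^{n+2}b^j\le 2D+\tfrac{27}{2}b^n\le\tfrac{31}{2}D .
\]
Both $W_i$ are nondecreasing. So the total speed $2$ can be shared in such a way that the pair of travelled lengths passes through every point $(W_1(D),W_2(D))$. The ratio is then at most $31/4$.

Conversely, suppose that $T(D)\le(1+\kappa)D$ for large $D$. For each $h_i$, list the heights at least $1$ of the excursions that are higher than all earlier ones. Merge the two lists into a nondecreasing sequence $Z_n\to\infty$ with partial sums $s_n$. Let $Z_n<D<Z_{n+1}$. Before it has visited $D$ and $-D$, each $h_i$ completes its listed excursions of height less than $D$, completes the next listed one, and travels a further length $D$. Hence $2T(D)\ge2D+2s_{n+2}$. Letting $D\downarrow Z_n$ gives, for large $n$,
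\[
s_{n+2}\le\kappa Z_n=\kappa(s_n-s_{n-1}).
\]
If $Z_n=Z_{n+1}$, this inequality follows from the one for $n+1$. It implies that $c=\liminf s_n/s_{n-1}$ is finite and that $c^2\le\kappa(1-1/c)$. Therefore $c>1$ and $\kappa\ge c^3/(c-1)\ge27/4$.
\end{proof}

\section{Solution of the problem with markers held by both players}\label{sec:both}
We start with the strategy. Fix $\delta>0$. A player moves at full speed through the turning points $\delta,-2\delta,4\delta,-8\delta,\dots$ of his own frame. He drops one marker at the start and carries the other. At each turn he drops the marker he carries, and when he reaches his other marker he picks it up. Thus each end of the interval he has visited is marked, unless he stands there. If he arrives at a marker while carrying one, it belongs to the other player. He then \emph{chases}, which means that he goes straight on until Rendezvous.

\begin{proposition}\label{prop:upper}
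With this strategy, the total length travelled by the two players before they meet is at most $9D+4\delta$. This holds even if their speeds vary arbitrarily. In particular, $T(D)\le(9D+4\delta)/(1+v)$.
\end{proposition}
\begin{proof}
Let $h$ be the zigzag parametrized by length. We claim that at all times
\begin{equation}\label{eq:doubling}
L_h^\sigma\le 8M_h^\sigma+2\delta\qquad(\sigma=\pm1).
\end{equation}
The loss $L_h^\sigma$ increases only on legs of direction $-\sigma$. If such a leg ends at $(-2)^k\delta$, the loss at its end is $(2^{k+2}-2)\delta$. On this leg $M_h^\sigma$ equals $2^{k-1}\delta$ if $k\ge1$ and $0$ if $k=0$. This proves (\ref{eq:doubling}).

Consider for each player the loss and the extent towards the other, measured in length. While the visited intervals are disjoint, the extents sum to less than $D$. When the intervals first touch, the extents sum to $D$. Either the players meet, or one of them arrives at a marker of the other and starts to chase. From then on the loss of the chaser is constant. The other player continues his zigzag, and his extent is constant, because he cannot return to that marker without meeting the chaser.

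By (\ref{eq:doubling}), the losses thus sum to at most $8D+4\delta$ until Rendezvous. The total length is the sum of the losses plus the sum of the displacements towards each other, and the latter is at most $D$.
\end{proof}

We turn to the lower bound. By Corollary \ref{cor:couple}, a ratio below $9/(1+v)$ would make $\alpha_f+v\beta_g$ negative at all large times. We must exclude that the players achieve this by taking turns, one having a small loss whenever the other has a large one. We associate with every $h\in\mathcal F$ a function $m_h$ that bounds $\alpha_h$ from below on a whole window of times, and bounds $\beta_h$ from below at some time of a window. We then show that $m_h$ cannot be negative on average. We omit the index $h$ when only one path is involved.

For an excursion of height $H$, choose a time $p$ in it with $|h(p)|=H$, and set
\[
R=p-H,\qquad P=p+H .
\]
The interval $[R,P]$ lies in the closure of the excursion. The excursion is \emph{tall} if $H>P/10$, or equivalently $P>5R/4$. The intervals $[R,P)$ of tall excursions are disjoint, so a compact subset of $(0,\infty)$ meets finitely many of them. Let $x(t)$ be the supremum of the heights of the tall excursions with $P\le t$, or $0$ if there is none, and let
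\[
X(t)=\max\{x(t),t/10\}\le t/2 .
\]
We call $[R,P)$ a \emph{run} if the excursion is tall and $H>x(R)$. On $(0,\infty)$, the step function $x$ jumps exactly at the right ends of the runs, and there $X(P)=H$.

We have
\begin{equation}\label{eq:opp}
\sigma h(s)\le0\quad\Longrightarrow\quad L^\sigma(s)\ge s\ \text{ and }\ M^\sigma(s)\le X(s).
\end{equation}
Indeed, if $M^\sigma(s)>0$, it is the height of an excursion completed by time $s$. That excursion is tall or has height at most $s/10$.

If $t$ is in no run, we define
\[
m(t)=\min\bigl\{t-8X(t),\ \tfrac{27}{32}t-7X(t)\bigr\}.
\]
If $t$ is in the run $[R,P)$, we write $X=X(R)$ and define
\[
m(t)=P-8X-e_1(t)-e_2(t)-e_3(t),
\]
where, with $y^+=\max(y,0)$,
\[
e_1=(P+R-3t)^+,\quad e_2=(9t-8P-8X)^+,\quad e_3=\bigl(8R-8X-\tfrac{27}{4}t\bigr)^+ .
\]
For exact doubling, that is $P=2R$ and $X=R/4$, we have $m=0$ on the run.

\begin{proposition}\label{prop:window}
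For every $h\in\mathcal F$ and $t>0$,
\begin{itemize}
\item[(a)] $\alpha(t')\ge m(t)$ for every $t'\in[27t/32,\,9t/8]$;
\item[(b)] $\beta(t')\ge m(t)$ for some $t'\in[9t/8,\,3t/2]$.
\end{itemize}
\end{proposition}
\begin{proof}
Suppose first that $t$ is in no run. A run ending at $P\in(t,9t/8]$ would begin before $4P/5<t$ and would contain $t$. So $x$ is constant on $[t,9t/8]$. For $t'$ in this interval, (\ref{eq:opp}) gives
\[
\alpha(t')\ge\beta(t')\ge t'-8X(t')=\min\{t'-8x(t),\,t'/5\}\ge t-8X(t)\ge m(t).
\]
This proves (b), and (a) for $t'\ge t$. For $27t/32\le t'<t$, take $s=\min\{t,t'+X(t)\}$ and a sign $\sigma$ with $\sigma h(s)\le0$. By (\ref{eq:opp}), the triple $(\sigma,s,X(t))$ is admissible at time $t'$, and $\alpha(t')\ge s-8X(t)\ge m(t)$.

Suppose now that $t$ is in the run $[R,P)$. Choose $\sigma$ with $\sigma h(p)=-H$. Then $L^\sigma(p)=P$. Since $\sigma h\le0$ on $[R,P]$, we have $M^\sigma(P)=M^\sigma(R)\le X$. The triple $(\sigma,p,X')$ is admissible at time $t'$ for
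\[
X'=\max\{X,\ R-t',\ t'-P\}.
\]
For $t'$ as in (a) we have $8X'\le8X+e_3(t)+e_2(t)$, which proves (a).

For (b), let $t'$ be the point of $[9t/8,3t/2]$ nearest to $p$. If $t'<p$, then $t'=3t/2$, $M^\sigma(t')\le X$ and
\[
L^\sigma(t')\ge P-2(p-t')=P-e_1(t).
\]
If $t'\ge p$, then $t'=\max\{p,9t/8\}$, $L^\sigma(t')\ge P$ and
\[
M^\sigma(t')\le\max\{X,t'-P\}\le X+e_2(t)/8 .
\]
In both cases $\beta(t')\ge m(t)$.
\end{proof}

\begin{proposition}\label{prop:average}
For every $h\in\mathcal F$, the function
\[
J_h(\theta)=\int_1^\theta m(t)\,\frac{dt}{t^2},\qquad\theta\ge1,
\]
is bounded below. If it is also bounded above, then $[1,\infty)$ contains infinitely many runs, and the successive runs $[R_k,P_k)$ satisfy $P_k/R_k\to2$ and $R_{k+1}/P_k\to1$.
\end{proposition}
\begin{proof}
We compare $J_h$ with the potential $\Phi(t)=8X(t)^2/t^2\in[0,2]$.

\emph{Outside the runs} we have $m\ge t^2\Phi'$ almost everywhere. Indeed, $x$ is locally constant there. Where $x<t/10$, we have $\Phi'=0$ and $m=23t/160$. Where $x>t/10$, we have $t^2\Phi'=-16x^2/t$, and the quadratic forms
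\[
t^2-8xt+16x^2\qquad\text{and}\qquad\tfrac{27}{32}t^2-7xt+16x^2
\]
are nonnegative.

\emph{On a run} with $R>0$, consider the surplus
\[
S=\int_R^Pm(t)\,\frac{dt}{t^2}-\Phi(P)+\Phi(R).
\]
It is invariant under a change of scale, so we take $R=1$ and $P=r>5/4$. Then $1/10\le X\le1/2$. Set
\[
\xi=1-\frac1r,\qquad\eta=\xi-2X,\qquad\nu=r-4\xi=\frac{(r-2)^2}{r},\qquad\gamma=\frac\nu r\le1 .
\]
We shall prove that
\begin{equation}\label{eq:surplus}
S\ge(\gamma+\eta^2)/100 .
\end{equation}
Let $E_i=\int_1^re_i(t)t^{-2}dt$. Since $\Phi(P)=2\xi^2$ and $\Phi(R)=8X^2$,
\[
S+E_1+E_2+E_3=(r-8X)\xi-2\xi^2+8X^2=\xi\nu+2\eta^2 .
\]
We bound the $E_i$ with the inequalities $2\frac{y-1}{y+1}\le\ln y\le\frac12(y-\frac1y)$ for $y\ge1$.

We have $E_1=0$ if $r\le2$. If $r>2$, then with $k=(r+1)/3$,
\[
E_1=3(k-1-\ln k)\le\frac{3(k-1)^2}{k+1}=\frac{(r-2)^2}{r+4}.
\]
Next let $k=8(r+X)/9$. We have $E_2=0$ unless $k<r$, and in that case
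\[
E_2\le9\Bigl(\ln\frac rk-1+\frac kr\Bigr)\le\frac{9(r-k)^2}{2rk}\le\frac{(r-8X)^2}{16r^2}\le\frac1{16}.
\]
Since $r-8X=4\eta+\nu$, we get in all cases
\[
E_2\le\frac{(\eta+\nu/4)^2}{r^2}\le\frac{3\eta^2}{2r^2}+\frac{3\nu^2}{16r^2}.
\]
Finally let $\Delta=(5/32-X)^+$. For $t\ge1$ we have $e_3=(8\Delta-\frac{27}4(t-1))^+$, so
\[
E_3\le\tfrac{128}{27}\Delta^2 .
\]

Suppose that $r\le16/11$. Then $E_1=0$, $\xi\ge1/5$ and $1/5\le\nu\le9/20$. Also $\Delta\le9/160$, so $E_3\le3/200$, and $E_2\le\eta^2+\frac3{25}\nu^2$. Therefore
\[
S\ge\eta^2+\frac15\Bigl(\frac15-\frac3{25}\cdot\frac9{20}\Bigr)-\frac3{200}\ge\eta^2+\frac1{100}.
\]
Suppose that $r\ge16/11$. Then $\xi\ge5/16$, so $2\Delta\le|\eta|$ and $E_3\le\frac{32}{27}\eta^2$. Also $r^2>2$, so $E_2\le\frac34\eta^2+\frac3{16}\gamma$. We have $\xi\nu=(r-1)\gamma$. Thus $\xi\nu-E_1\ge\gamma/3$ for $r\le2$, and for $r>2$ likewise
\[
\xi\nu-E_1\ge\frac{3r-4}{r+4}\,\gamma\ge\frac\gamma3 .
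\]
Therefore $S\ge\frac7{48}\gamma+\frac7{108}\eta^2$. This proves (\ref{eq:surplus}).

\emph{Conclusion.} Since $P-e_1\ge0$, the integral over an initial part of a run is at least $-8X/R-E_2-E_3\ge-5$. A run containing the time $1$ contributes a bounded amount. On the rest of $[1,\theta]$ the potential telescopes. Hence there is a constant $C_h$ such that
\[
J_h(\theta)\ge-C_h+\sum_{\text{runs in }[1,\theta]}S\ \ge\ -C_h .
\]
Suppose that $J_h$ is bounded above. With finitely many runs in $[1,\infty)$ we would have $m=23t/160$ for large $t$, which is impossible. So there are infinitely many, and their surpluses tend to $0$. By (\ref{eq:surplus}), $P_k/R_k\to2$ and $X(R_k)/R_k\to1/4$. As $1/4>1/10$, for large $k$ the number $X(R_{k+1})$ is the height $H_k$ of run $k$. Both $H_k/R_{k+1}$ and $H_k/P_k$ tend to $1/4$, so $R_{k+1}/P_k\to1$.
\end{proof}

The window in Proposition \ref{prop:window}(a) for the time $4t/3$ is exactly the window in (b) for the time $t$. Consequently, if $f,g\in\mathcal F$ satisfy
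\begin{equation}\label{eq:hyp}
\alpha_f(t)+v\beta_g(t)\le C-\varepsilon t\qquad(t>0)
\end{equation}
with $C,\varepsilon\ge0$, then $m_f(4t/3)+v\,m_g(t)\le C-\varepsilon t$. Dividing by $t^2$ and integrating gives
\begin{equation}\label{eq:integrated}
\tfrac43\bigl(J_f(4\theta/3)-J_f(4/3)\bigr)+vJ_g(\theta)\le C-\varepsilon\ln\theta\qquad(\theta\ge1).
\end{equation}

\begin{theorem}\label{th:main}
Let $0<v\le1$. If each player has at least two reusable markers, the value is $9/(1+v)$ and is attained. No deterministic pair of strategies has a smaller ratio, even with unlimited markers carrying messages.
\end{theorem}
\begin{proof}
The upper bound is Proposition \ref{prop:upper}. If some ratio were smaller, Corollary \ref{cor:couple} would apply with $\kappa<9$. It would give (\ref{eq:hyp}) with $C=8D_0$ and $\varepsilon=(9-\kappa)/\kappa>0$. The right side of (\ref{eq:integrated}) would tend to $-\infty$, while the left side is bounded below by Proposition \ref{prop:average}.
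\end{proof}

\section{The problem where one player makes finitely many drops}
We now restrict one player, called U, to finitely many drops along his default path. This is the case if he has no marker, or finitely many that he cannot reuse. The other player, V, is unrestricted. We use the second part of Proposition \ref{prop:average} to show that nearly optimal players must both double at suitable scales. At those scales the missing markers of U cause a delay.

\begin{theorem}\label{th:finite}
Let $0<v\le1$, and let U be either the fast or the slow player. The infimum of the ratios of the deterministic pairs in which U makes finitely many default drops is strictly larger than $9/(1+v)$.
\end{theorem}
\begin{proof}
Suppose not. Then there are such pairs, with default paths $f_n,g_n$, and numbers $\kappa_n\to9$ and $D_n>0$ such that $(1+v)T_n(D)\le\kappa_nD$ for $D\ge D_n$. We enlarge $D_n$ so that the default drops of U lie within distance $D_n$ of his start.

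\emph{Limit paths.} Write $h^\lambda(t)=h(\lambda t)/\lambda$. Let $\mathcal K$ be the intersection over $N$ of the closures, for locally uniform convergence, of the sets
\[
\{(f_n^\lambda,g_n^\lambda):\ n\ge N,\ \lambda\ge ND_n\}.
\]
By the Arzel\`a--Ascoli theorem $\mathcal K$ is nonempty and compact. It is also invariant under rescaling.

Let $(F,G)\in\mathcal K$, and let $(\sigma,s,X)$ be admissible for $F$ at time $t$. For any $\varepsilon>0$, the triple $(\sigma,\lambda s,\lambda(X+\varepsilon))$ is admissible for $f_n$ at time $\lambda t$ when $f_n^\lambda$ is close to $F$. We apply Corollary \ref{cor:couple}, divide by $\lambda$, pass to the limit and let $\varepsilon\to0$. This gives
\begin{equation}\label{eq:limit}
\alpha_F(t)+v\beta_G(t)\le0\qquad(t>0).
\end{equation}
By (\ref{eq:integrated}) and Proposition \ref{prop:average}, both $J_F$ and $J_G$ are bounded. So the runs of each path satisfy $P_k/R_k\to2$ and $R_{k+1}/P_k\to1$. The path vanishes somewhere in $[P_k,R_{k+1}]$ and has absolute value $(P_k-R_k)/2$ at the middle of run $k$.

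We rescale $(F,G)$ by factors tending to infinity and take a limit point, which is again in $\mathcal K$. We may thus assume that each of $F,G$ has the following form. For some $c>0$ it vanishes at the times $2^kc$, $k\in\mathbb Z$, and between two consecutive such times it goes out and back at unit speed.

These excursions alternate sides. Indeed $m_F=m_G=0$, so by Proposition \ref{prop:window} we have $\alpha_F\ge0$ everywhere and $\beta_G\ge0$ somewhere in every interval $[t,4t/3]$. Suppose that the excursions of one path on $[R/2,R]$ and $[R,2R]$ are both on side $-\sigma$. Then its extent satisfies $M^\sigma(2R)\le R/8$. If this path is $G$, then $\beta_G(3R/2)\ge R$. If it is $F$, the triple $(\sigma,3R/2,R/8)$ shows that $\alpha_F\ge R$ on $[R,2R]$. Either case contradicts (\ref{eq:limit}).

\emph{A bad distance.} Let $z$ be the doubling zigzag with $z(t)=1-|t-3|$ on $[2,4]$ and $z(2t)=-2z(t)$. Let $z_q(t)=qz(t/q)$, so that $z_{2q}=-z_q$. Let $u$ and $w$ be the maximal speeds of U and V, with $u+w=1+v$. We now place U at $0$ and V at $d$. After rescaling, and for a suitable choice of the Forward directions, their limit default positions are
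\[
uz(t)\qquad\text{and}\qquad d-wz_q(t),\qquad\text{with }1<q\le2 .
\]
We first argue with these paths, all the default drops of U being at $0$.

Let $z_q^*(t)=\max_{s\le t}z_q(s)$. This function equals $\max\{q/4,t-2q\}$ on $[3,3q]$ and $q$ on $[3q,8]$. In particular it is convex on $[3,3q]$, where $z(t)=4-t$, and $z_q^*(3)<1$. It follows that
\[
d_0:=\max_{t\le8}\bigl(uz(t)+wz_q^*(t)\bigr)=\max\bigl\{u+wz_q^*(3),\ u(4-3q)^++wq\bigr\}.
\]
Let $d>d_0$. Up to time $8$, player U never stands on a point already visited by V, and V does not reach $0$. So both follow their default paths. At time $8$ player U is at $0$. Whatever he does between times $8$ and $t$ takes place in $(-\infty,u(t-8)]$. Hence V keeps to his default path, and there is no meeting, as long as
\begin{equation}\label{eq:nomeet}
u(t-8)+wz_q(t)<d .
\end{equation}
For $t\ge8$ we have $z_q(t)\le\max\{4q-t,\ t-8q\}$. We choose $d$ as follows.
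\begin{itemize}
\item If $w\ge u$, take $d_0<d<u+wq$, which the formula for $d_0$ allows. For $t\ge8$ we have $u(t-8)+w(4q-t)\le0$. For $t\le9d/(u+w)$ we have
\[
u(t-8)+w(t-8q)\le9d-8(u+wq)<d .
\]
\item If $w<u$, take $d=u+w$. Then $d>d_0$, because $z_q^*(3)<1$, $wq\le2w<d$, and $u(4-3q)+wq=d-(q-1)(3u-w)<d$. For $8\le t\le9$ we have $t-8\le1$ and $z_q(t)<1$.
\end{itemize}
In both cases, by continuity, (\ref{eq:nomeet}) holds on $[8,t_1]$ for some $t_1>\max\{8,\,9d/(1+v)\}$.

The inequalities that separate the players from each other, and V from $0$, are strict and concern a compact time interval. The argument therefore applies to the pairs $(f_n^\lambda,g_n^\lambda)$ close to $(F,G)$, for which the default drops of U lie within $D_n/\lambda\to0$ of his start. It gives $T_n(\lambda d)\ge\lambda t_1$, so $\kappa_n\ge(1+v)t_1/d>9$ for arbitrarily large $n$. This contradicts $\kappa_n\to9$.
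\end{proof}

\section{Solution of the problem with an unknown number of players}
We consider finitely many unit-speed players, each with two reusable markers. They start at the same time at distinct points, and $D$ is the distance between the extreme ones. They know neither their number nor the distances between them. Players who meet can share their histories and agree on a direction, for instance by comparing names. They then move as one \emph{group}.

For a group, let $a\le b$ be the extreme starting points of its members. The group has a \emph{territory} $[A,B]\supset[a,b]$, and it is either searching or chasing. Initially each player is a searching group whose territory is his starting point, and he follows the zigzag of Section \ref{sec:both}. The rules are as follows.
\begin{itemize}
\item A searching group extends its territory whenever it crosses an end. It takes along the marker of that end and drops it at its next turn.
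\item A group that arrives at a foreign marker while extending its territory chases. It goes straight on, with its territory frozen, until it meets another group.
\item Groups that meet merge, and the new territory is the union of their territories. For the new group let $d=b-a$ and $c=(a+b)/2$. Orient the line so that the meeting point $y_0$ satisfies $y_0\ge c$. The group searches at full speed with the turning points
\[
c+(-2)^k\ell,\quad k\ge0,\qquad\text{where }\ell=\max\{2d,\ y_0-c\}.
\]
\end{itemize}

\begin{theorem}\label{th:many}
With these rules, any number of unit-speed players form a single group by time $9D/2+2\delta$. No deterministic strategy valid for an unknown number of players has an asymptotic ratio smaller than $9/2$.
\end{theorem}
\begin{proof}
The lower bound is Theorem \ref{th:main} with $v=1$, since there may be two players.

For the upper bound, we first describe two neighbouring groups. Their territories are disjoint until they touch. At that moment the groups either merge, or one starts to chase the other. The chased group cannot return to the common endpoint without meeting the chaser, even if it merges on its other side in the meantime. So territories have disjoint interiors. Since the speeds are equal, a chasing group cannot be caught from behind. Hence, among groups that merge, the leftmost is not chasing to the left and the rightmost is not chasing to the right. In particular, the new territory is an interval containing the meeting point.

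We show, by induction on the merges, that a group at position $y$ at time $t$ satisfies
\begin{align}
L^+:=t-(y-a)&\le8(B-a)+2\delta&&\text{unless it chases to the left,}\label{eq:right}\\
L^-:=t-(b-y)&\le8(b-A)+2\delta&&\text{unless it chases to the right.}\label{eq:left}
\end{align}
For a single searching player this is (\ref{eq:doubling}). Motion to the right at full speed preserves (\ref{eq:right}), and motion to the left preserves (\ref{eq:left}). This covers the chases.

Consider a merge at time $t_0$. We apply (\ref{eq:right}) to the leftmost merging group and (\ref{eq:left}) to the rightmost one. As their territories have disjoint interiors, the new group has $L^+\le8d+2\delta$ and $L^-\le8d+2\delta$ at time $t_0$. Adding gives $t_0\le9d/2+2\delta$. With the orientation $y_0\ge c$ we then have
\[
L^+\le t_0-d/2\le4d+2\delta .
\]
At all times $L^--L^+=2(y-c)$, and both $B-a$ and $b-A$ are at least $d$. If the first leg is not empty, then $\ell=2d$, and $L^-\le4d+2\delta+2\ell=8d+2\delta$ at its end. So both inequalities hold on the first leg.

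At turn $k\ge1$, the loss in the direction of the next leg is at most
\[
4d+2\delta+2\ell(1+2+\dots+2^k)\le8\bigl(d/2+2^{k-1}\ell\bigr)+2\delta .
\]
Since turn $k-1$, the territory has reached at least $2^{k-1}\ell$ from $c$ in that direction. So (\ref{eq:right}) and (\ref{eq:left}) hold on every leg, and the induction is complete.

Suppose finally that at least two groups remain at time $t$. The leftmost one does not chase to the left and the rightmost one does not chase to the right. Let $y_1<y_2$ be their positions. Adding (\ref{eq:right}) for the first and (\ref{eq:left}) for the second gives
\[
2t-D+(y_2-y_1)\le8D+4\delta ,
\]
and so $t<9D/2+2\delta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AB99}
S. Alpern and A. Beck.
\newblock Asymmetric rendezvous on the line is a double linear search problem.
\newblock {\em Mathematics of Operations Research}, 24(3):604--618, 1999.

\bibitem{AB00}
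S. Alpern and A. Beck.
\newblock Pure strategy asymmetric rendezvous on the line with an unknown initial distance.
\newblock {\em Operations Research}, 48(3):498--501, 2000.

\bibitem{AG95}
S. Alpern and S. Gal.
\newblock Rendezvous search on the line with distinguishable players.
\newblock {\em SIAM Journal on Control and Optimization}, 33(4):1270--1276, 1995.

\bibitem{BCR93}
R. Baeza-Yates, J. Culberson, and G. Rawlins.
\newblock Searching in the plane.
\newblock {\em Information and Computation}, 106(2):234--252, 1993.

\bibitem{BG98}
V. Baston and S. Gal.
\newblock Rendezvous on the line when the players' initial distance is given by an unknown probability distribution.
\newblock {\em SIAM Journal on Control and Optimization}, 36(6):1880--1889, 1998.

\bibitem{BG01}
V. Baston and S. Gal.
\newblock Rendezvous search when marks are left at the starting points.
\newblock {\em Naval Research Logistics}, 48(8):722--731, 2001.

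\bibitem{BN70}
A. Beck and D. J. Newman.
\newblock Yet more on the linear search problem.
\newblock {\em Israel Journal of Mathematics}, 8:419--429, 1970.

\bibitem{CGGM15}
M. Chrobak, L. G{\k{a}}sieniec, T. Gorry, and R. Martin.
\newblock Group search on the line.
\newblock In {\em SOFSEM 2015}, pages 164--176. Springer, 2015.

\bibitem{CKK18}
J. Czyzowicz, R. Killick, and E. Kranakis.
\newblock Linear rendezvous with asymmetric clocks.
\newblock In {\em OPODIS 2018}, article 25.

\bibitem{Das26}
B. Das.
\newblock Universal rendezvous of anonymous agents with footprints.
\newblock arXiv:2608.08981, 2026.

\bibitem{DP26}
B. Das and A. Pelc.
\newblock Rendezvous of mobile deterministic automata in graphs.
\newblock arXiv:2608.06482, 2026.

\bibitem{FKKR}
O. Feinerman, A. Korman, S. Kutten, and Y. Rodeh.
\newblock Fast rendezvous on a cycle by agents with different speeds.
\newblock arXiv:1211.5787, 2012.

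\bibitem{Gal99}
S. Gal.
\newblock Rendezvous search on the line.
\newblock {\em Operations Research}, 47(6):974--976, 1999.

\bibitem{GPteams}
Y. Gao and A. Pelc.
\newblock Gathering teams of bounded memory agents on a line.
\newblock arXiv:2507.04172, 2025.

\bibitem{GP25}
Y. Gao and A. Pelc.
\newblock Sniffing helps to meet: Deterministic rendezvous of anonymous agents in the grid.
\newblock {\em Theoretical Computer Science}, 1050:115395, 2025.

\bibitem{KSST22}
M. Klimm, G. Sagnol, M. Skutella, and K. V. Tran.
\newblock Competitive strategies for symmetric rendezvous on the line.
\newblock In {\em SODA 2022}.

\bibitem{LA18}
P. Leone and S. Alpern.
\newblock Rendezvous search with markers that can be dropped at chosen times.
\newblock {\em Naval Research Logistics}, 65(6-7):449--461, 2018.

\bibitem{LC21}
P. Leone and N. Cohen.
\newblock Rendezvous on the line with different speeds and markers that can be dropped at chosen time.
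\newblock arXiv:2109.00905, 2021.

\bibitem{LimA96}
W. S. Lim and S. Alpern.
\newblock Minimax rendezvous on the line.
\newblock {\em SIAM Journal on Control and Optimization}, 34:1650--1665, 1996.

\end{thebibliography}

\end{document}
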